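\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Question}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\Priv}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}

\title{How Much of a Class Can Guidance Erase\\ in Masked Discrete Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifier-free guidance (CFG) in masked discrete diffusion is expected to move probability from the region that a class shares with other classes to the region that is private to it. He, Rojas and Tao proved this for one token, stated it for two, and conjectured it for any number. We find the exact worst case. Suppose that the scores are exact, that the private region has class probability $\delta$, and that the class-to-data likelihood ratio is at most $L$ on the shared region. Then, for any number of tokens, guidance of strength $w$ leaves probability at least
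\[
\exp\Big(-\int_\delta^1\Big(1+\frac{L-1}{v}\Big)^{w}\frac{\dee v}{v}\Big)
\]
on the private region, and two-class mixtures over four symbols come arbitrarily close to this value. There is a sharp threshold at $L=1$. Below it, the shared region is suppressed in every dimension. Above it, the conjecture fails from two tokens on, and the worst-case private mass is double-exponentially small in $w$. The same curve determines which laws guidance can induce on a finite partition, and the worst case of every $f$-divergence. In particular, the KL divergence from the class distribution to the sampled distribution is bounded over all mixtures with a given class prior if and only if $w<1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A masked discrete diffusion model generates a string by starting from masks and revealing its tokens \citep{austin,campbell,lou}. To generate from a given class, it is usually combined with classifier-free guidance (CFG), which was proposed for continuous models by \citet{ho} and brought to discrete ones by \citet{nisonoff} and \citet{schiff}. At each step, CFG favors tokens that make the class more probable given what has been revealed.

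\citet{he} solved the guided dynamics explicitly for $D=1$ and $D=2$ tokens. For $D=1$ the output is the class distribution tilted by a power of the class posterior. Guidance then removes mass from the \emph{shared} region, where other classes are also supported, and adds it to the \emph{private} region, where they are not. They stated a similar conclusion for $D=2$, and conjectured that for all $D\ge2$ more private regions receive larger weights. The later analysis of \citet{rojas} also treats one and two tokens. For Gaussian diffusions, guarantees for general data are known \citep{li,azangulov}. They control the classifier probability and one KL divergence, and do not give the least mass that a region can keep.

We work in the setting of \citet{he}, with exact scores and exact simulation, but with any number of tokens. We answer two questions.

\begin{question}
\centering How little probability can guidance leave on the private region?
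\end{question}

Let $\delta$ be the class probability of the private region, and let $L$ be the largest ratio $p(x|z)/p(x)$ on the shared region. The answer is exactly
\begin{equation}\label{eq:Phi}
\Phi_L(\delta):=\exp\Big(-\int_\delta^1\Big(1+\frac{L-1}{v}\Big)^{w}\frac{\dee v}{v}\Big).
\end{equation}
Theorem~\ref{thm:lower} proves the lower bound and Theorem~\ref{thm:sharp} gives matching examples. Thus guidance is guaranteed not to reduce the private mass precisely when $L\le1$, that is, when no shared string has posterior above the class prior. For $L>1$ we have $\Phi_L(\delta)\le\delta^{L^w}$, although the tilted distribution concentrates on the private region as $w\to\infty$. The examples disprove the conjecture for every $D\ge2$ and show that the two-token statement needs a further hypothesis.

\begin{question}
\centering Which distortions of the class distribution can guidance produce?
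\end{question}

Let $a$ be the class prior. Every set of class probability $\delta$ keeps mass at least $\Phi_{1/a}(\delta)$. Theorem~\ref{thm:all} shows that, up to closure, these inequalities are the only constraints on the masses of the cells of a partition. It also gives the exact worst case of every $f$-divergence between the sampled distribution and the class distribution.

The data model is that of \citet{he}.

\begin{assumption}\label{ass}
The data distribution is $p=\sum_{k=1}^Ma_k\,p(\cdot|z_k)$, where $M\ge2$, all $a_k$ are positive, and class $z_k$ has a support $\X_k$ consisting of strings without masks. The target class is $z:=z_1$, with prior $a:=a_1\in(0,1)$.
\end{assumption}

\noindent\textbf{Paper Organization.} Section~\ref{sec:prelim} defines the samplers. Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:sharp} states the matching constructions and their consequences. Section~\ref{sec:numerics} evaluates the formulas, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:related} discusses related work. The proofs are in Appendices~\ref{app:lower}--\ref{app:all}.

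\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The state space is $\{1,\dots,N\}^D$, and $N$ is the mask. For a state $x$, let $[x]$ be the set of strings without masks that agree with $x$ at its unmasked positions. We write $p(x):=p([x])$ and $p(x|z):=p([x]\,|z)$. A state is \emph{live} if $p(x|z)>0$. Its likelihood ratio is
\[
\ell(x):=\frac{p(x|z)}{p(x)}\in(0,1/a],
\]
so $a\ell(x)$ is the posterior probability of the class. The shared region is $S_1:=\X_1\cap\bigcup_{k\ge2}\X_k$ and the private region is $\Priv:=\X_1\setminus S_1$. We have $\ell=1/a$ on $\Priv$ and $\ell<1/a$ on $S_1$.

The guidance strength is $w>0$, with the convention that $w=0$ is plain conditional sampling. The tilted distribution is $p^{z,w}(x)\propto p(x|z)\ell(x)^w$. Formula \eqref{eq:Phi} defines $\Phi_L(\delta)$ for $L>0$ and $\max\{0,1-L\}<\delta\le1$, and we set $\Phi_L(0):=0$.

\subsection{Masked Discrete Diffusion Models with CFG}

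The guided reverse process of \citet{nisonoff} starts from the fully masked state and solves $\frac{\dee}{\dee t}q_t=\hat Q_{T-t}q_t$. Its only transitions fill one masked position of a live state $x$ and lead to a live state $y$. Their rates are
\begin{equation}\label{eq:rates}
\hat Q_t(y,x)=\frac{e^{-t}}{1-e^{-t}}\,\frac{p(y|z)}{p(x|z)}\Big(\frac{\ell(y)}{\ell(x)}\Big)^w .
\end{equation}
The time factor is common to all transitions and is not integrable at $0$. Hence $q_T$ is the law of the jump chain after its $D$ jumps. Given that the chain fills position $i$, the next state has law
\begin{equation}\label{eq:kernel}
K_i(y|x)=\frac{P_i(y|x)\,\ell(y)^w}{\sum_{y'}P_i(y'|x)\,\ell(y')^w},\qquad P_i(y|x):=\frac{p(y|z)}{p(x|z)},
\end{equation}
where $y,y'$ range over the live states obtained from $x$ by filling position $i$.

\begin{definition}
A \emph{guided sampler} starts from the fully masked state and makes $D$ steps. In each step it first chooses a masked position $i$, with probabilities that may depend on the states visited so far. It then draws the next state from $K_i$. Its output law is denoted by $q^{z,w}$.
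\end{definition}

This includes the dynamics \eqref{eq:rates} studied by \citet{he}. It also includes the normalized guidance of \citet{rojas}, where the position is uniform, and autoregressive CFG \citep{sanchez}, where it is the leftmost masked one.

\section{Analysis of Guided Sampling for Arbitrary Mixtures}\label{sec:lower}

The lower bound holds for every set of strings and does not depend on $D$ or $N$. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, let $A$ be a set of strings without masks. Let $L>0$ be such that $p(x|z)\le Lp(x)$ for all $x\in\X_1\setminus A$. Then every guided sampler satisfies
\[
q^{z,w}(A)\ \ge\ \Phi_L\big(p(A|z)\big).
\]
In particular, $q^{z,w}(A)\ge\Phi_{1/a}(p(A|z))$ for every $A$.
\end{theorem}

\begin{remark}[Idea of the proof]
We follow two numbers along a run: the reciprocal likelihood ratio, and the class probability of ending in $A$. We show that the claimed bound, evaluated at their current values, is a submartingale under guidance. One token can change both numbers by a large amount, so a second-order condition would not be enough. The main step is the global tangent inequality in Lemma~\ref{lem:tangent}.
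\end{remark}

\begin{remark}[Comparison with a pointwise bound]
By Jensen's inequality, the denominator in \eqref{eq:kernel} is at least $\ell(x)^w$. Telescoping gives $q^{z,w}(x)\le\ell(x)^wp(x|z)$, and so $q^{z,w}(A)\ge1-L^w(1-\delta)$ for $\delta=p(A|z)$. This elementary bound is the tangent line of $\Phi_L$ at $\delta=1$. It already shows that $A$ loses no mass when $L\le1$, but it is vacuous once $L^w(1-\delta)\ge1$.
\end{remark}

\section{Analysis of Guided Sampling for Extremal Mixtures}\label{sec:sharp}

\subsection{One region: the private part of a class}

Suppose that $\delta=p(\Priv|z)\in(0,1)$ and $L=\max_{S_1}\ell$. Since $p(\Priv)=a\delta$ and $p(S_1)\ge(1-\delta)/L$, we must have
\begin{equation}\label{eq:admissible}
0<L<1/a,\qquad a\delta+(1-\delta)/L\le1 .
\end{equation}
Theorem~\ref{thm:lower} is sharp for all such parameters. The proofs for this subsection are in Appendix~\ref{app:sharp}.

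\begin{theorem}\label{thm:sharp}
Let $a,\delta\in(0,1)$ and $L$ satisfy \eqref{eq:admissible}. For every $D\ge1$ there is a two-class mixture with $N=5$, prior $a$, $p(\Priv|z)=\delta$ and $\ell=L$ on $S_1$, such that for every $w>0$ and every guided sampler,
\begin{equation}\label{eq:product}
\frac1{q^{z,w}(\Priv)}=\Big(1+(\delta^{-1/D}-1)(aL)^w\Big)\prod_{k=1}^{D-1}\Big(1+(\delta^{-1/D}-1)\big(1+(L-1)\delta^{-k/D}\big)^w\Big).
\end{equation}
For fixed $w$, $q^{z,w}(\Priv)\to\Phi_L(\delta)$ as $D\to\infty$.
\end{theorem}

\begin{remark}[The mechanism]
Each token consists of a flag bit and a parity bit. The private strings have all flags $0$ and even parity. The other class contains the strings with all flags $0$ and odd parity, and only the last token can tell these apart. When $L>1$, each flag $0$ before the last token lowers the posterior, while a flag $1$ raises it to $aL$ and commits the run to the shared region. To produce a private string, the sampler has to go against guidance $D-1$ times.
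\end{remark}

\begin{corollary}\label{cor:threshold}
Let $a,\delta,L$ be as in Theorem~\ref{thm:sharp}. The infimum of $q^{z,w}(\Priv)$ over all $N$, $D$ and all mixtures with prior $a$, $p(\Priv|z)=\delta$ and $\max_{S_1}\ell=L$ equals $\Phi_L(\delta)$. It behaves as follows.
\begin{itemize}
\item[(1)] If $L<1$, then $\Phi_L(\delta)>\delta$ and $1-\Phi_L(\delta)\le\frac{L^{w+1}}{(1-L)(w+1)}$.
\item[(2)] If $L=1$, then $\Phi_L(\delta)=\delta$.
\item[(3)] If $L>1$, then $\Phi_L(\delta)\le\delta^{L^w}<\delta$, and
$\displaystyle\lim_{w\to\infty}\frac1w\ln\ln\frac1{\Phi_L(\delta)}=\ln\Big(1+\frac{L-1}\delta\Big)$.
\end{itemize}
\end{corollary}

\begin{remark}[The conjecture of He, Rojas and Tao]\label{rem:conj}
For $L>1$ and any fixed $D\ge2$, formula \eqref{eq:product} gives $q^{z,w}(\Priv)\to0$ as $w\to\infty$. All the mass goes to the least private region, which disproves the conjecture in \citet[Appendix~D.2]{he}. For example, $D=2$, $a=\frac12$, $\delta=\frac14$ and $L=\frac32$ give
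\[
q^{z,w}(\Priv)=\frac1{(1+2^w)(1+(3/4)^w)} .
\]
This also contradicts the last proposition of their Section~4.2, by which the limit is supported in $\Priv$. Their closed formula for the two-token output is not affected, and it gives the same value. The proposition is derived from that formula by treating their coefficient $1/c_{x_1}$ as proportional to $\ell(x_1,N)^w$. In fact
\[
\frac1{c_{x_1}}=\frac{\ell(x_1,N)^w}{\sum_{x_2}p(x_2|x_1,z)\,\ell(x_1,x_2)^w},
\]
and the denominator depends on $x_1$.
\end{remark}

The double-exponential rate in Corollary~\ref{cor:threshold} requires $D$ to grow with $w$. For fixed $D$ the worst case is exponential in $w$, and every token after the first adds the same amount to the exponent.

\begin{proposition}\label{prop:fixedD}
Fix $D\ge2$ and $a,\delta\in(0,1)$, and put $R:=1+\frac{1-a}{a\delta}$. Let $I_D(w)$ be the infimum of $q^{z,w}(\Priv)$ over guided samplers and $D$-token mixtures with prior $a$ and $p(\Priv|z)=\delta$. Then
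\[
I_D(w)\ge\frac{\delta\,R^{-(D-1)w}}{e\,(1+(D-1)w)},\qquad \lim_{w\to\infty}\frac1w\ln\frac1{I_D(w)}=(D-1)\ln R .
\]
\end{proposition}

The limiting conclusion of \citet{he} does hold, in every dimension, if a single token can identify the class. For $x\in\X_1$, let $\kappa(x)$ be the number of positions $i$ such that no string of another class has the symbol $x_i$ at position $i$.

\begin{proposition}\label{prop:token}
Suppose that $\kappa$ is not identically zero on $\X_1$. Then, as $w\to\infty$, the output law of the dynamics \eqref{eq:rates} converges to the distribution proportional to $\kappa(x)p(x|z)$, which is supported in $\Priv$.
\end{proposition}

\subsection{Several regions: all attainable distortions}

We now fix only $a$ and $w$, and write $\Phi:=\Phi_{1/a}$ and $\rho:=(1-a)/a$. The proofs for this subsection are in Appendix~\ref{app:all}.

\begin{theorem}\label{thm:all}
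Let $N$, $D$, the guided sampler and the mixture with prior $a$ range over all possibilities.
\begin{itemize}
\item[(1)] Fix $K\ge2$. For a partition $A_1,\dots,A_K$ of $\X_1$, put $\mu_j=p(A_j|z)$ and $\nu_j=q^{z,w}(A_j)$. The closure of the set of pairs $(\mu,\nu)$ obtained in this way consists exactly of the pairs of probability vectors with
\begin{equation}\label{eq:core}
\sum_{j\in J}\nu_j\ \ge\ \Phi\Big(\sum_{j\in J}\mu_j\Big)\qquad\text{for all }J\subset\{1,\dots,K\}.
\end{equation}
\item[(2)] For every convex $F:(0,\infty)\to\mathbb R$,
\[
\sup\ \sum_{x\in\X_1}p(x|z)\,F\Big(\frac{q^{z,w}(x)}{p(x|z)}\Big)=\int_0^1F(\Phi'(u))\,\dee u ,
\]
where both sides may be $+\infty$.
\end{itemize}
Both statements remain true if the sampler is required to be \eqref{eq:rates} and the mixture to consist of two classes with disjoint supports.
\end{theorem}

\begin{corollary}\label{cor:KL}
In the setting of Theorem~\ref{thm:all},
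\[
\sup\ \KL\big(p(\cdot|z)\,\|\,q^{z,w}\big)=\int_0^1\Big[\Big(1+\frac\rho u\Big)^w-1-w\ln\Big(1+\frac\rho u\Big)\Big]\dee u .
\]
This is finite if and only if $w<1$.
\end{corollary}

\begin{remark}[Disjoint classes]
If the classes have disjoint supports, then $p^{z,w}=p(\cdot|z)$, and for $D=1$ guidance leaves the output unchanged. With many tokens, disjoint classes already produce every attainable distortion. In particular, $\KL(p^{z,w}\|q^{z,w})$ is also unbounded for every $w\ge1$.
\end{remark}

\section{Numerical Examples}\label{sec:numerics}

The numbers in this section are evaluations of the formulas above. No model was trained. For integer $w$, the binomial theorem gives
\[
\Phi_L(\delta)=\delta\exp\Big(-\sum_{j=1}^w\binom wj(L-1)^j\,\frac{\delta^{-j}-1}{j}\Big).
\]

\noindent\textbf{Dependence on the number of tokens.} The table shows $q^{z,w}(\Priv)$ for the mixtures of Theorem~\ref{thm:sharp} with $a=\frac12$, $\delta=\frac14$ and $L=\frac32$. The first row is also the tilted mass $p^{z,w}(\Priv)$, for every $D$.
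\begin{center}
\begin{tabular}{lccccc}
\toprule
&$w=0$&$w=1$&$w=2$&$w=3$&$w=4$\\
\midrule
$D=1$&$0.25$&$0.308$&$0.372$&$0.441$&$0.513$\\
$D=2$&$0.25$&$0.190$&$0.128$&$0.078$&$0.045$\\
$D\to\infty$&$0.25$&$0.056$&$1.9\times10^{-3}$&$7.3\times10^{-7}$&$4.1\times10^{-15}$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{A mostly private class.} Take $a=0.1$, $\delta=0.9$ and $L=5$, so that the posterior is $\frac12$ on the shared region. The worst-case private mass is $0.057$ at $w=2$ and $3.1\times10^{-7}$ at $w=3$. The tilted mass exceeds $0.97$ in both cases.

\section{Conclusions}\label{sec:conclusion}

We determined the least mass that guided masked diffusion can leave on a region, over all numbers of tokens. The one-token guarantee for the private mass extends to all dimensions exactly when the posterior on the shared region is capped by the prior. Under any higher cap, guidance with exact scores can nearly erase the private region. The same curve describes all attainable distortions on finite partitions.

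\noindent\textbf{Future Work.} Our results concern constant guidance and one token per step. The corresponding curves for guidance schedules and for parallel unmasking remain to be found. Our examples are worst cases, and those for Theorem~\ref{thm:all} use a vocabulary that grows with $D$. We do not know how close natural data come to them.

\appendix

\section{Additional Related Work}\label{app:related}

\noindent\textbf{Guidance in Continuous Space.} \citet{bradley} and \citet{chidambaram} showed that guided Gaussian diffusions do not sample the tilted distribution. For Gaussian mixtures, \citet{wu} studied classification confidence and \citet{pfrommer} studied mode collapse. The closest work in method is that of \citet{li} and \citet{azangulov}, who use the martingale structure of the reciprocal posterior to show that guidance lowers its mean. The latter also bound the KL divergence from the guided process to the conditional one by $w\ln(1/a)$. That is the opposite direction to Corollary~\ref{cor:KL}, and such a bound allows a set to lose all of its mass. We take from these papers the reciprocal posterior as a state variable.

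\noindent\textbf{Guidance in Discrete Space.} The model and the question of private regions are from \citet{he}. \citet{rojas} analyze guidance schedules, \citet{zhou} compare CFG with a Doob transform, and \citet{koulischer} track the class posterior during sampling. It is well known that token-by-token reweighting differs from reweighting whole strings \citep{park}. \citet{zhu} bound the difference in terms of a Bellman error and the horizon. We are not aware of an earlier sharp lower bound on the mass of a set that is independent of the length.

\noindent\textbf{Techniques.} Proving a sharp martingale inequality through a special function is the method of \citet{burkholder}. Describing a pair of distributions by one trade-off curve goes back to \citet{blackwell}; see also \citet{dong}. The upper bound in Theorem~\ref{thm:all}-(2) is the usual majorization argument. Appendix~\ref{app:all} uses the secret sharing scheme of \citet{shamir}. Related codes were used by \citet{chen} for lower bounds on unmasking schedules.

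\section{Properties of Guided Sampling for Arbitrary Mixtures}\label{app:lower}

For $t>-1$, define
\[
\varphi(t):=(1+t)^w,\qquad g(t):=\frac{1-1/\varphi(t)}t\quad\big(g(0):=w\big),\qquad f(t):=\exp\Big(-\int_0^t\varphi(y)g(y)\,\dee y\Big),
\]
and put $m(t):=f(t)\varphi(t)$ and $h(t):=t\varphi(t)$. Note that $m(0)=1$.

\begin{lemma}\label{lem:calculus}
These functions have the following properties.
\begin{itemize}
\item[(a)] The function $g$ is positive and decreasing.
\item[(b)] The function $f$ is convex, $f'=-mg$, and $f(t)-tf'(t)=m(t)$.
\item[(c)] On each of the intervals $(-1,0)$ and $(0,\infty)$, the map $t\mapsto\xi:=-\ln m(t)$ is a diffeomorphism onto $(0,\infty)$ that increases with $|t|$. In the coordinate $\xi$, we have $\dee g/\dee\xi=-1/h$, and $\ln|h|$ is concave.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $g(t)=\int_0^1w(1+ty)^{-w-1}\dee y$. The two identities in (b) follow from the definition of $f$ and from $t\varphi g=\varphi-1$. Let
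\[
j(t):=\frac{1+(1+w)t}{(1+t)^{1+w}},\qquad\text{so that}\qquad j(0)=1,\quad j'(t)=-\frac{w(1+w)\,t}{(1+t)^{2+w}} .
\]
On each side of $0$, the function $j$ is below $1$ and decreases as $|t|$ grows. Since $\varphi j=1+wt/(1+t)$, differentiation gives, for $t\ne0$,
\[
\frac{\dee\xi}{\dee t}=\frac{\varphi-1}t-\frac w{1+t}=\frac{\varphi\,(1-j)}t,\qquad
g'=-\frac{1-j}{t^2},\qquad
(\ln|h|)'=\frac{\varphi j}t .
\]
Thus $\dee\xi/\dee t$ has the sign of $t$. Differentiating $f-tf'=m$ gives $f''=-m'/t=(m/t)\,\dee\xi/\dee t>0$ for $t\neq 0$, which completes (b).

As $t\downarrow-1$, the function $\varphi g=(\varphi-1)/t$ stays bounded. So $f$ stays bounded while $\varphi\to0$, and $\xi\to\infty$. For $t\ge1$ we have $\dee\xi/\dee t\ge(1-j(1))/t$, so $\xi\to\infty$ as $t\to\infty$ as well. Finally, the displayed derivatives give $\dee g/\dee\xi=-1/h$ and $\dee\ln|h|/\dee\xi=j/(1-j)$. The last expression is increasing in $j<1$, hence decreasing in $\xi$.
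\end{proof}

Let $\Omega:=\{(s,u):0<u\le1,\ s>-u\}\cup\{(s,0):s\ge0\}$. On $\Omega$, define
\[
B(s,u):=\frac{u\,f(s/u)}{f(s)}\quad(u>0),\qquad B(s,0):=0 .
\]
Then $B(s,1)=1$. For $u>0$, the substitution $y=s/v$ in the integral defining $f$ gives
\begin{equation}\label{eq:BPhi}
B(s,u)=u\exp\Big(-\int_u^1\big(\varphi(s/v)-1\big)\frac{\dee v}v\Big)=\Phi_{1+s}(u).
\end{equation}
For $s=0$ all three expressions equal $u$.

\begin{lemma}[Tangent inequality]\label{lem:tangent}
For every $(s,u)\in\Omega$ there are $\lambda\in\mathbb R$ and $c\le0$ such that
\begin{equation}\label{eq:tangent}
\frac{B(s',u')-B(s,u)}{\varphi(s')}\ \ge\ \lambda(u'-u)+c\,(s'-s)\qquad\text{for all }(s',u')\in\Omega .
\end{equation}
\end{lemma}

\begin{proof}
If $u=0$, take $\lambda=c=0$. Assume $u>0$.

\noindent\underline{Step 1: choice of the coefficients.} Put
\[
\sigma:=s/u,\qquad\beta:=B(s,u),\qquad\lambda:=\frac{m(\sigma)}{m(s)},\qquad c:=\beta g(s)-\lambda g(\sigma).
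\]
The point $\sigma$ has the sign of $s$ and $|\sigma|\ge|s|$, so $0<\lambda\le1$ by Lemma~\ref{lem:calculus}-(c). From the definitions,
\begin{equation}\label{eq:identities}
\beta=\lambda u\,\frac{\varphi(s)}{\varphi(\sigma)},\qquad
cs=\beta\Big(1-\frac1{\varphi(s)}\Big)-\lambda u\Big(1-\frac1{\varphi(\sigma)}\Big)=\beta-\lambda u .
\end{equation}
Hence $cs=\lambda u(\varphi(s)/\varphi(\sigma)-1)$, which is nonpositive for $s>0$ and nonnegative for $s<0$. For $s=0$ we have $c=(u-1)w$. So $c\le0$ in all cases. Since $\lambda u+cs=\beta$, inequality \eqref{eq:tangent} is equivalent to
\begin{equation}\label{eq:tangent2}
\frac{B(s',u')}{\varphi(s')}+\beta s'g(s')\ \ge\ \lambda u'+cs' .
\end{equation}

\noindent\underline{Step 2: elimination of $u'$.} By Lemma~\ref{lem:calculus}-(c), there is a unique $\tau=\tau(s')$ on the same side of $0$ as $s'$ with $m(\tau)=\lambda m(s')$. For $s'=0$ we take $\tau\ge0$. It satisfies $|\tau|\ge|s'|$. For $u'>0$, convexity of $f$ and Lemma~\ref{lem:calculus}-(b) give
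\[
u'f(s'/u')\ge u'f(\tau)+f'(\tau)(s'-\tau u')=m(\tau)\big(u'-g(\tau)s'\big).
\]
Dividing by $m(s')$, we get $B(s',u')/\varphi(s')\ge\lambda(u'-g(\tau)s')$. This also holds for $u'=0$, because then $s'\ge0$. Therefore \eqref{eq:tangent2} follows from
\begin{equation}\label{eq:sign}
s'\big(\Gamma(s')-c\big)\ge0,\qquad\text{where }\ \Gamma(s'):=\beta g(s')-\lambda g(\tau(s')).
\end{equation}

\noindent\underline{Step 3: proof of \eqref{eq:sign}.} There is nothing to prove for $s'=0$. Three cases remain.
\begin{itemize}
\item[(1)] Suppose $ss'>0$. Use the coordinate $\xi$ on the side of $0$ that contains $s$. If $s'$ has coordinate $\xi$, then $\tau(s')$ has coordinate $\xi+\ln(1/\lambda)$. In particular $\tau(s)=\sigma$ and $\Gamma(s)=c$. By Lemma~\ref{lem:calculus}-(c),
\[
\frac{\dee\Gamma}{\dee\xi}=\frac1{h(s')}\Big(\lambda\frac{h(s')}{h(\tau)}-\beta\Big).
\]
The ratio $h(s')/h(\tau)$ is nondecreasing in $\xi$, because $\ln|h|$ is concave and the shift $\ln(1/\lambda)$ is nonnegative. The bracket vanishes at $s'=s$ by \eqref{eq:identities}, and $h(s')$ has the sign of $s'$. So on this side $\operatorname{sign}(s')\,\Gamma(s')$ is smallest at $s'=s$, which is \eqref{eq:sign}.
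\item[(2)] Suppose $s'<0\le s$. Then $\tau\le s'<s\le\sigma$, and $\beta\le\lambda$ by \eqref{eq:identities}. Since $g$ decreases,
\[
\Gamma(s')\le(\beta-\lambda)g(s')\le(\beta-\lambda)g(s)\le c .
\]
\item[(3)] Suppose $s\le0<s'$. Then $\sigma\le s<s'\le\tau$, so $\Gamma(s')\ge(\beta-\lambda)g(s')$. If $\beta\ge\lambda$, this is at least $0\ge c$. Otherwise it is at least $(\beta-\lambda)g(s)\ge c$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a live state $x$, let
\[
s(x):=\frac L{\ell(x)}-1,\qquad u(x):=\frac{p(A\cap[x]\,|z)}{p(x|z)} .
\]
The hypothesis on $L$ gives $Lp(x)\ge(1-u(x))\,p(x|z)+Lp(A\cap[x])$, and the last term is positive when $u(x)>0$. Hence $(s(x),u(x))\in\Omega$, and we may define $W(x):=B(s(x),u(x))$.

Fix a masked position $i$ of $x$. Summing over the live states $y$ that fill it,
\begin{equation}\label{eq:martingales}
\sum_yP_i(y|x)\,u(y)=u(x),\qquad\sum_yP_i(y|x)\big(1+s(y)\big)=\frac{L\sum_yp(y)}{p(x|z)}\le1+s(x).
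\end{equation}
Apply Lemma~\ref{lem:tangent} at $(s(x),u(x))$ and average over $y$ with weights $P_i(y|x)$. Since $c\le0$,
\[
\sum_y\frac{P_i(y|x)}{\varphi(s(y))}\big(W(y)-W(x)\big)\ge0 .
\]
Now $1/\varphi(s(y))=(\ell(y)/L)^w$, so the weights in this sum are proportional to $K_i(y|x)$. Thus $W$ is a submartingale along the sampler, however the positions are chosen. At the fully masked state, $W=B(L-1,p(A|z))=\Phi_L(p(A|z))$ by \eqref{eq:BPhi}. At the final state $u\in\{0,1\}$, and $W$ is the indicator of $A$. Taking expectations proves the bound. The choice $L=1/a$ is always allowed, because $\ell\le1/a$.
\end{proof}

\section{Properties of the Extremal Mixtures for One Region}\label{app:sharp}

Let $a,\delta\in(0,1)$ and $L$ satisfy \eqref{eq:admissible}. Identify the four symbols with pairs $(b_i,e_i)\in\{0,1\}^2$. Fix an exchangeable law for $b\in\{0,1\}^D$ that gives probability $\delta$ to $b=0$. Let $v_k$ be the probability that $b_1=\dots=b_k=0$, so that $v_0=1$ and $v_D=\delta$.

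In class $z$, the vector $b$ has this law, and $e$ is independent of $b$ and uniform among vectors of even parity. Let $U_{\rm even}$ and $U_{\rm odd}$ be the uniform laws on strings with $b=0$ and the indicated parity of $e$. Define
\[
p:=a\delta\,U_{\rm even}+\frac{1-\delta}L\,p(\cdot\,|z,\,b\ne0)+\gamma\,U_{\rm odd},\qquad\gamma:=1-a\delta-\frac{1-\delta}L\ge0 .
\]
Then $p-ap(\cdot|z)=(1/L-a)(1-\delta)\,p(\cdot\,|z,b\ne0)+\gamma U_{\rm odd}$ is nonnegative and has mass $1-a$. Its normalization is the second class. Since $1/L>a$, the shared region is $\X_1\cap\{b\ne0\}$, and $\ell=L$ there. The private region is the support of $U_{\rm even}$, and $p(\Priv|z)=\delta$.

\begin{lemma}\label{lem:example}
Put $r_k:=1+(L-1)/v_k$ for $k<D$, and $r_D:=aL$. For this mixture, every guided sampler satisfies
\[
q^{z,w}(\Priv)=\prod_{k=1}^D\Big(1+\Big(\frac{v_{k-1}}{v_k}-1\Big)r_k^w\Big)^{-1}.
\]
\end{lemma}

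\begin{proof}
Let $x$ be a live state with $k$ revealed tokens. If some revealed flag $b_i$ is $1$, then $\ell(x)=L$. Suppose that all revealed flags are $0$. If $k<D$, the revealed parity bits are uniform under either parity, so
\[
p(x|z)=2^{-k}v_k,\qquad p(x)=2^{-k}\Big(a\delta+\frac{v_k-\delta}L+\gamma\Big)=2^{-k}\,\frac{L-1+v_k}L .
\]
If $k=D$, then $\ell(x)=1/a$. In both cases $\ell(x)=L/r_k$.

After $k-1$ flags equal to $0$, the next flag is $0$ with $P_i$-probability $v_k/v_{k-1}$, at every masked position $i$. By \eqref{eq:kernel}, its $K_i$-probability of being $0$ is $v_kr_k^{-w}/(v_kr_k^{-w}+v_{k-1}-v_k)$. The output is live, so it is private exactly when all $D$ flags are $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take the flags independent, each equal to $0$ with probability $\delta^{1/D}$. Then $v_k=\delta^{k/D}$, and Lemma~\ref{lem:example} gives \eqref{eq:product}. Put $\Lambda:=\ln(1/\delta)$. We have $\delta^{-1/D}-1=\Lambda/D+O(D^{-2})$, and the $r_k$ are bounded uniformly in $k$ and $D$. Therefore
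\[
-\ln q^{z,w}(\Priv)=\frac\Lambda D\sum_{k=1}^{D-1}\big(1+(L-1)e^{k\Lambda/D}\big)^w+O(1/D)\ \longrightarrow\ \int_0^\Lambda\big(1+(L-1)e^y\big)^w\dee y .
\]
With $v=e^{-y}$, the limit is $-\ln\Phi_L(\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The value of the infimum follows from Theorem~\ref{thm:lower} with $A=\Priv$ and from Theorem~\ref{thm:sharp}. The comparisons with $\delta$ follow by comparing $1+(L-1)/v$ with $1$. For $L<1$, the substitution $t=1-(1-L)/v$ gives
\[
1-\Phi_L(\delta)\le-\ln\Phi_L(\delta)\le\int_0^L\frac{t^w}{1-t}\,\dee t\le\frac{L^{w+1}}{(1-L)(w+1)} .
\]
For $L>1$ we have $1+(L-1)/v\ge L$, so $\Phi_L(\delta)\le\delta^{L^w}$. Moreover, $(-\ln\Phi_L(\delta))^{1/w}$ is the $w$-norm of $v\mapsto1+(L-1)/v$ for the measure $\dee v/v$ on $[\delta,1]$. It converges to the maximum of this function, which is $1+(L-1)/\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixedD}]
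Let $\mathbb Q$ be the law of a run $X_0,\dots,X_D$ of the sampler. Let $\mathbb P$ be the law of a run that chooses positions by the same rule but uses $P_i$ in place of $K_i$. Apply \eqref{eq:martingales} with $A=\Priv$ and $L=1/a$. Under $\mathbb P$, the event $X_D\in\Priv$ has probability $\delta$, and $s(X_k)$ is a nonnegative supermartingale that starts at $\rho=(1-a)/a$. Since $\ell\le1/a$,
\[
\frac{\dee\mathbb Q}{\dee\mathbb P}\ge\prod_{k=1}^D\big(a\ell(X_k)\big)^w=\prod_{k=1}^D\big(1+s(X_k)\big)^{-w},
\]
and the last factor is $1$ when $X_D\in\Priv$. Let $\eta\in(0,1)$. By the maximal inequality for nonnegative supermartingales, $\mathbb P(\max_ks(X_k)\ge\rho/(\eta\delta))\le\eta\delta$. Outside this event, $1+s(X_k)\le R/\eta$ for all $k$. With $n:=(D-1)w$, we get
\[
q^{z,w}(\Priv)\ge(1-\eta)\,\eta^n\,\delta R^{-n}.
\]
The choice $\eta=n/(n+1)$ gives the stated lower bound.

For the converse, take $L\in(1,1/a)$ and $\theta\in(0,1)$; then \eqref{eq:admissible} holds. Let $b=0$ with probability $\delta$. Otherwise draw independent flags, each $0$ with probability $\theta$, conditioned on $b\ne0$. Then $v_k=\delta+(1-\delta)(\theta^k-\theta^D)/(1-\theta^D)$ is strictly decreasing in $k$. Also $r_k>1$ for $k<D$, and $r_D<1$. By Lemma~\ref{lem:example},
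\[
\liminf_{w\to\infty}\frac1w\ln\frac1{I_D(w)}\ge\sum_{k=1}^{D-1}\ln\Big(1+\frac{L-1}{v_k}\Big).
\]
The right side tends to $(D-1)\ln R$ as $\theta\downarrow0$ and $L\uparrow1/a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:token}]
Under \eqref{eq:rates}, the first jump goes to a live one-token state $y$ with probability proportional to $p(y|z)\ell(y)^w$. Let $Y$ be the set of these states with $\ell(y)=1/a$. Each $x\in\X_1$ belongs to $[y]$ for exactly $\kappa(x)$ states $y\in Y$, so $Y$ is nonempty. As $w\to\infty$, the law of the first jump converges to the law on $Y$ proportional to $p(y|z)$. Every live state reachable from $y\in Y$ has $\ell=1/a$. From then on $K_i=P_i$, and the output is $x\in[y]$ with probability $p(x|z)/p(y|z)$. Summing over $y\in Y$ proves the claim.
\end{proof}

\section{Properties of the Extremal Mixtures for Several Regions}\label{app:all}

By \eqref{eq:BPhi}, $\Phi(u)=uf(\rho/u)/f(\rho)$ for $u>0$. Hence $\Phi$ is convex, by Lemma~\ref{lem:calculus}-(b). By \eqref{eq:Phi} it is increasing, $\Phi(u)\le u$, $\Phi(1)=1$ and $\Phi'(1)=a^{-w}$. So $\Phi$ is a continuous distribution function on $[0,1]$, and $0<\Phi'\le a^{-w}$ on $(0,1]$. The next lemma approaches the whole curve with one sequence of mixtures.

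\begin{lemma}\label{lem:curve}
For each $n\ge2$ there are a mixture of two classes with disjoint supports and prior $a$, and two functions $U,V$ from $\X_1$ to $(0,1]$, with the following properties as $n\to\infty$. Under $p(\cdot|z)$, the pair $(U,V)$ converges in law to two independent uniform variables. Under $q^{z,w}$, for any guided samplers, it converges in law to an independent pair in which $U$ has distribution function $\Phi$ and $V$ is uniform.
\end{lemma}

\begin{proof}
Let $D=n$, and let $\mathbb F$ be a prime field with more than $n$ elements. In class $z$, let $H$ be uniform on $\{1,\dots,n\}$. In the other class, let $H=n+1$. Given $H$, both classes generate the string in the same way. For $k=1,\dots,n$, put $b_k:=\mathbf 1\{H=k\}$, and draw independently a uniform polynomial $\pi_k$ over $\mathbb F$ of degree at most $k-1$ with $\pi_k(0)=b_k$. Draw $V$ independently and uniformly from $\{1/n,\dots,1\}$. Token $i$ is
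\[
\big(\pi_1(i),\dots,\pi_n(i),V\big).
\]

Any $k\ge1$ tokens determine $\pi_1,\dots,\pi_k$, and hence $b_1,\dots,b_k$. For $l>k$, the values of $\pi_l$ at $k$ distinct nonzero points are uniform, whatever $b_l$ is. So the probability of $k$ given tokens is the same for all values of $H$ that are consistent with the bits $b_1,\dots,b_k$ they determine. The whole string determines $H$, so the supports are disjoint.

It follows that a live state $x$ with $k$ revealed tokens has $a\ell(x)=1$ if one of $b_1,\dots,b_k$ is $1$. Otherwise $k<n$ and
\[
\frac1{a\ell(x)}=1+\frac{\rho n}{n-k} .
\]
Suppose that $b_1=\dots=b_{k-1}=0$ and $k<n$. At every masked position, the $k$th revealed token gives $b_k=0$ with $P_i$-probability $(n-k)/(n-k+1)$. By \eqref{eq:kernel}, its $K_i$-probability of doing so is
\[
\Big(1+\frac1{n-k}\Big(1+\frac{\rho n}{n-k}\Big)^w\Big)^{-1}.
\]
Since $\ell$ does not depend on $V$, the first step draws $V$ uniformly and independently of $b_1$. The later probabilities do not depend on $V$ either. So $V$ is uniform and independent of $H$ under $q^{z,w}$, as it is under $p(\cdot|z)$.

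Put $U:=(n+1-H)/n$, which is uniform on $\{1/n,\dots,1\}$ under $p(\cdot|z)$. For fixed $u\in(0,1)$ and $n\ge1/u$,
\[
q^{z,w}(U\le u)=\prod_{l=\lfloor nu\rfloor}^{n-1}\Big(1+\frac1l\Big(1+\frac{\rho n}l\Big)^w\Big)^{-1}.
\]
Each factor is $1+O(1/n)$, uniformly in $l$. Up to $O(1/n)$, minus the logarithm of the product is therefore a Riemann sum for $\int_u^1(1+\rho/v)^w\,\dee v/v$. Hence the product converges to $\Phi(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}-(1)]
Theorem~\ref{thm:lower} gives \eqref{eq:core}, which is a closed condition. Conversely, let $(\mu,\nu)$ satisfy \eqref{eq:core}. We use the following theorem of \citet{shapley}. Let $C$ be a supermodular function on the subsets of $\{1,\dots,K\}$ with $C(\emptyset)=0$. Then every vector $\nu$ with $\sum_{j\in J}\nu_j\ge C(J)$ for all $J$, and with equality for the full set, is a convex combination of the vectors $\nu^\omega$ defined by
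\[
\nu^\omega_{\omega(j)}=C(\{\omega(1),\dots,\omega(j)\})-C(\{\omega(1),\dots,\omega(j-1)\}),
\]
where $\omega$ ranges over the permutations.

The function $C(J)=\Phi(\sum_{j\in J}\mu_j)$ is supermodular because $\Phi$ is convex. So $\nu=\sum_\omega\alpha_\omega\nu^\omega$ for some probability vector $\alpha$. Split $(0,1]$ into intervals $E_\omega$ of lengths $\alpha_\omega$, and put $u^\omega_j:=\mu_{\omega(1)}+\dots+\mu_{\omega(j)}$. In the mixture of Lemma~\ref{lem:curve}, assign a string to the cell $A_{\omega(j)}$ when $V\in E_\omega$ and $U\in(u^\omega_{j-1},u^\omega_j]$. The limit laws of $(U,V)$ give no mass to the boundaries of these rectangles. Hence the class masses of the cells converge to $\mu$, and their guided masses converge to $\sum_\omega\alpha_\omega\nu^\omega=\nu$. The construction uses two disjoint classes and works for every guided sampler.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}-(2)]
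The function $F$ is bounded below on $(0,a^{-w}]$, so the integral is well defined.

For the upper bound, list $\X_1=\{x^1,\dots,x^n\}$ so that the positive ratios $t_j:=q^{z,w}(x^j)/p(x^j|z)$ are nondecreasing. Put
\[
u_j:=\sum_{i\le j}p(x^i|z),\qquad\Delta_j:=\sum_{i\le j}q^{z,w}(x^i)-\Phi(u_j).
\]
Then $\Delta_0=\Delta_n=0$, and $\Delta_j\ge0$ by Theorem~\ref{thm:lower}. Let $F'_+$ be the right derivative of $F$. Integrate the inequality $F(\Phi')\ge F(t_j)+F'_+(t_j)(\Phi'-t_j)$ over $(u_{j-1},u_j)$ and sum over $j$. This gives
\[
\int_0^1F(\Phi')\,\dee u-\sum_{j=1}^np(x^j|z)F(t_j)\ge\sum_{j=1}^nF'_+(t_j)(\Delta_{j-1}-\Delta_j)=\sum_{j=1}^{n-1}\big(F'_+(t_{j+1})-F'_+(t_j)\big)\Delta_j\ge0 .
\]

For the lower bound, take the mixtures of Lemma~\ref{lem:curve} and the cells $\{(j-1)/K<U\le j/K\}$. Apply Jensen's inequality within each cell and pass to the limit in the lemma. This shows that the supremum is at least
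\[
\frac1K\sum_{j=1}^KF\Big(K\Big(\Phi\big(\tfrac jK\big)-\Phi\big(\tfrac{j-1}K\big)\Big)\Big).
\]
The arguments of $F$ define step functions with values in $(0,a^{-w}]$ that converge to $\Phi'$ on $(0,1)$ as $K\to\infty$. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:KL}]
Take $F=-\ln$. From $\Phi'(u)=\Phi(u)\varphi(\rho/u)/u$ and \eqref{eq:BPhi},
\[
-\ln\Phi'(u)=\int_u^1\big(\varphi(\rho/v)-1\big)\frac{\dee v}v-\ln\varphi(\rho/u).
\]
The last term is integrable on $(0,1)$. By Tonelli's theorem, the first term integrates to $\int_0^1(\varphi(\rho/v)-1)\,\dee v$. Since $\varphi(\rho/v)\sim\rho^wv^{-w}$ as $v\downarrow0$, this is finite exactly when $w<1$.
\end{proof}

\end{document}
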